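# How Well Selfish Users Fund Shared Optimizations in the Cloud

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Upadhyaya, Balazinska, and Suciu introduced two online mechanisms, Add$^{On}$ and Subst$^{On}$, that divide the cost of cloud optimizations among users who come and go. Both always recover their costs, and both are truthful for users who assume the worst about the future. With $m$ truthful users, however, the social cost can approach $m$ times the optimum.

We study the same mechanisms when users are risk-neutral and know the distribution of demand. In our main model, users arrive one per slot, need only that slot, and see earlier bids; demand follows an arbitrary finite Markov chain, unknown to the cloud. We show that *every* equilibrium of Add$^{On}$ has expected social cost at most $H_m+1$ times the expected hindsight optimum, where $H_m\approx\ln m$ is the harmonic number. This holds for one optimization and for users who need bundles of optimizations. No voluntary, cost-recovering mechanism, even an offline one, can guarantee better than $\ln m-3\ln\ln m-3$.

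Substitutes behave differently. With four optimizations, one random event, and bids that offer money only for the bidder's own slot, every equilibrium of Subst$^{On}$ can lose a factor $\Omega(m)$. This holds for generic costs, where the known bound without uncertainty is logarithmic.

## 1. INTRODUCTION

An index or a materialized view is paid for once and can then serve many users. These users rarely appear together. A cloud that refuses to lose money must therefore find someone to carry the cost before most of the beneficiaries have arrived.

Upadhyaya, Balazinska, and Suciu [17] proposed two mechanisms for this problem: Add$^{On}$ for independent optimizations and Subst$^{On}$ for substitutes. Both build an optimization only when the users already present can pay for it, and lower the shares as more users join. Truthfulness is *model-free*: an honest bid maximizes the user's worst utility over all futures. The authors evaluate total utility experimentally, and observe that it suffers when users need an optimization at different times.

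This loss cannot be removed while all parties are protected from risk. An online mechanism that always recovers its cost, and never charges a user more than the value she receives, loses a factor approaching $m$ in social cost (Section 3). The offline Shapley Value Mechanism loses only $H_m$ [10, 14].

Users who can estimate future demand, however, will take risks. Add$^{On}$ lets a user overbid, keep her account open, and pay the final share. It is not evident that this helps. A user who goes first relies on successors who have private values and who face the same gamble. We determine how far such behavior improves the guarantees of the two mechanisms.

In summary, we make the following four contributions. The first three concern risk-neutral users who arrive one per slot, need that slot only, and know the Markov chain that generates demand. In the first and third, they also see earlier bids.

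First, we prove that every equilibrium of Add$^{On}$ is within a factor $H_m+1$ of the hindsight optimum in expectation, for one optimization or for all-or-nothing bundles (Section 4). The cloud uses no information about demand and recovers its cost on every realization. Users have non-negative utility in expectation, but may lose on individual realizations.

Second, we show that this is optimal up to an additive $O(\log\log m)$ among all equilibria of all voluntary, cost-recovering mechanisms (Section 5). This step sharpens an $\Omega(\log m)$ bound of Dobzinski *et al.* [6].

Third, we construct an instance on which every equilibrium of Subst$^{On}$ loses a linear factor, when bids offer money only for the bidder's own slot (Section 6). Paes Leme, Syrgkanis, and Tardos [12] proved a logarithmic bound for the underlying sequential game when costs are generic and the future is known. One random event with three outcomes destroys that bound.

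Fourth, we consider one optimization and users who stay for many slots, observe a common demand history, and submit sealed bids. We show that some equilibrium still achieves $H_m+1$ (Section 7).

## 2. MOTIVATING EXAMPLE

Example 4 of [17] explains why truthfulness is claimed only in the model-free sense. An optimization costs 100. User 1 has value 101 in slot 1. User 2 has value 16 in each of slots 1 to 3. Users 3 and 4 arrive in slot 2 with value 26 each.

Under truthful bidding, user 2 misses slot 1 and the payments are $100,25,25,25$. If she bids 17 per slot, she is served at once and the payments are $50,25,25,25$. Her utility rises from 7 to 23, although it would have been $-2$ had users 3 and 4 not come.

The lie also halves user 1's bill, leaves the cost covered, and raises total utility by 16. User 2 has accepted a risk that the cloud would not. We ask whether selfish users accept enough risk of this kind.

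## 3. AN EQUILIBRIUM PROBLEM

There are $m$ users, $z$ time-slots, and a finite set of optimizations with costs $C_j>0$. We write $H_k=\sum_{\ell=1}^k1/\ell$ and $H_0=0$.

**Mechanisms.** A bid declares a departure slot and an amount for each slot until then. Neither is verified. The *residual bid* is the sum of the amounts for the current and later slots.

Add$^{On}$ treats each optimization $j$ separately. In each slot it admits the largest set $S$ of users whose residual bids are all at least $C_j/|S|$. Previously admitted users, including those who have left, count as bidding $\infty$. An admitted user has access until her declared departure. She then pays $C_j$ divided by the number of users admitted so far.

In Subst$^{On}$, a user makes one bid for a set of optimizations. In each slot the mechanism computes the set $S$ for every optimization and selects one with the smallest share, breaking ties by a fixed rule. It admits those users, removes them and the optimization, and repeats. An admitted user thereafter counts as bidding $\infty$ for her optimization and 0 for the others.

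Let $N_j$ be the final number of users admitted to $j$. In both mechanisms each of them pays at least $C_j/N_j$, so costs are recovered whatever the bids. Two kinds of bid matter most:

- To *pass* is to bid zero. The user is never admitted and pays nothing.
- To *pledge* for $j$ is to bid $C_j$ for the current slot, zero afterwards, and departure $z$. The user is admitted at once and pays exactly $C_j/N_j$. Under Add$^{On}$ she may pledge for several optimizations.

**Demand.** Until Section 7 we take $z=m$. User $t$ arrives in slot $t$, has one identity, and needs only that slot. She observes the state $X_t$ of a finite Markov chain $X_1,\dots,X_m$, whose transition probabilities may depend on time and are known to the users.

The state determines her value $v_t\ge0$ and a nonempty set $J_t$ of optimizations. With *bundles*, she obtains $v_t$ if she has access to all of $J_t$ in slot $t$. With *substitutes*, any one member of $J_t$ suffices. A single optimization is a special case of both.

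The model includes independent private values, by taking $X_t=(v_t,J_t)$. It also includes arbitrarily correlated demand whose past is public, by letting $X_t$ be the whole demand history.

**Strategies.** User $t$ sees $X_t$ and the list $h$ of earlier bids. She then chooses, possibly at random, from a finite menu of bids. The menu is arbitrary, except that it contains the pass and all pledges. Her utility is the value she obtains minus her payment.

DEFINITION 1. *A strategy profile is an* equilibrium *if, for every $t$, $X_t$, and $h$, each bid that user $t$ makes with positive probability maximizes her expected utility, given the strategies of later users.*

By the Markov property, this expectation does not depend on her beliefs about earlier states. An equilibrium exists by backward induction.

**Social Cost.** Following [14], the *social cost* $SC$ is the cost of the implemented optimizations plus the value that users fail to obtain. If $V$ is the sum of all values, the total utility is $V-SC$. Let $OPT$ be the smallest social cost achievable in hindsight. The *ratio* of an equilibrium is $\mathbb E[SC]/\mathbb E[OPT]$.

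The following simple observation is our baseline.

PROPOSITION 1. *For every $\varepsilon\in(0,1)$ there is a demand for one optimization with the following property. Every online mechanism that always recovers its cost, and never charges a user more than the value she obtains, has ratio at least $(1-\varepsilon)^2m$.*

PROOF. Let the cost be 1. Let $R$ have full support on $\{1,\dots,m\}$, with $\Pr[R=m]\ge1-\varepsilon$. Set $X_t=v_t=1-\varepsilon$ for $t\le R$, and 0 afterwards.

Suppose the optimization is built in slot $t$ with positive probability. Given this, $R\le t$ has positive probability. In that event the users obtain total value at most $1-\varepsilon$, so the cost is not recovered. Hence nothing is ever built, and $\mathbb E[SC]=(1-\varepsilon)\mathbb E[R]\ge(1-\varepsilon)^2m$. Finally, $OPT\le1$. □

Proposition 1 applies to both mechanisms under truthful bidding, and also to mechanisms that know the chain.

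## 4. AN UPPER BOUND FOR ALL EQUILIBRIA

We now analyze Add$^{On}$ with bundles.

EXAMPLE 1. *An optimization costs 100. Users 1 and 2 have value 40. User 3 has value 40 with probability 0.9, and 0 otherwise. Truthful users never get the optimization. Suppose instead that each user either passes or pledges. After two pledges, user 3 pledges if her value is 40. After one pledge, user 2 therefore expects to pay $0.9\cdot\frac{100}{3}+0.1\cdot50=35$, and pledges. User 1 foresees this and pledges too.*

THEOREM 1. *With bundles, every equilibrium of Add$^{On}$ satisfies*
$$\mathbb E[SC]\le(H_m+1)\,\mathbb E[OPT].$$

Intuitively, we choose a reference policy under which every accepted user expects a strict gain. We then show that every equilibrium serves all of these users. It may serve others, but they only lower the shares.

### 4.1 Background: The Potential Function

A *policy* accepts or rejects user $t$ as a function of the prefix $x=(x_1,\dots,x_t)$ of states. We consider only prefixes of positive probability. Let $A$ be the random set of accepted users, and let $M_j=|\{t\in A:j\in J_t\}|$. The expected value of Rosenthal's potential [13] is
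$$\Phi=\mathbb E\Big[\sum_{t\notin A}v_t+\sum_jC_jH_{M_j}\Big].$$
Among the finitely many policies, let $\pi$ minimize $\Phi$ and, subject to that, accept at the fewest prefixes. This policy is used only in the analysis, and may depend on states that a user cannot see.

LEMMA 1. $\Phi(\pi)\le(H_m+1)\,\mathbb E[OPT]$.

PROOF. We exhibit one such policy, using the pricing argument of Bar-Yehuda and Even [3]. Give optimization $j$ an account of capacity $C_j$. User $t$ deposits her value into the accounts of $J_t$, in a fixed order, until the value is exhausted or those accounts are all full. Accept her if they are all full.

Let $F$ be the total deposit. A rejected user deposits her entire value, so $\sum_{t\notin A}v_t\le F$. If $M_j>0$, account $j$ is full, so $\sum_jC_jH_{M_j}\le H_mF$.

Let $Q$ be the optimal set of optimizations in hindsight. Users with $J_t\subseteq Q$ together deposit at most $\sum_{j\in Q}C_j$. Every other user deposits at most her value. Hence $F\le OPT$. □

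From now on, $A$ and $M_j$ refer to $\pi$. Define $u^*(x)=0$ if $\pi$ rejects at $x=(x_1,\dots,x_t)$, and otherwise
$$u^*(x)=v_t-\mathbb E\Big[\sum_{j\in J_t}C_j/M_j\;\Big|\;x\Big].$$

LEMMA 2. *If $\pi$ accepts at $x$, then $u^*(x)>0$.*

PROOF. Reject at $x$ and leave all other decisions unchanged. This changes $\Phi$ by exactly $\Pr[x]\,u^*(x)$. The new policy accepts at fewer prefixes, so the choice of $\pi$ forces the change to be positive. □

### 4.2 Equilibria of Add$^{On}$

Fix an equilibrium. Let $x=(x_1,\dots,x_t)$, and let $h$ be any list of bids by users $1,\dots,t-1$, on or off the equilibrium path. Call $(x,h)$ *good* if every user $s<t$ whom $\pi$ accepts along $x$ was admitted to all of $J_s$ in slot $s$.

LEMMA 3. *Suppose equilibrium play continues from a good pair $(x,h)$. Then user $t$ has expected utility at least $u^*(x)$. Moreover, with probability one, every user $s\ge t$ accepted by $\pi$ is admitted to all of $J_s$ in slot $s$.*

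PROOF. We use backward induction on $t$. For $t=m$ the statements about later users are vacuous.

If $\pi$ rejects at $x$, passing guarantees utility $0=u^*(x)$. The next pair is good whatever user $t$ bids, so the induction hypothesis applies.

If $\pi$ accepts, consider a pledge for all of $J_t$. The next pair is good for every next state. By induction, all accepted users are then admitted, so $N_j\ge M_j$ for every $j$ with probability one. Conditional on $x$, the pledge has expected utility at least $u^*(x)$.

Later play depends only on the bids so far, on $X_{t+1},\dots,X_m$, and on fresh randomness. By the Markov property, conditioning on $x$ is therefore the same as conditioning on $x_t$, which user $t$ observes. So each of her equilibrium bids has expected utility at least $u^*(x)$, which is positive by Lemma 2.

Whether she is admitted in slot $t$ is determined by $h$ and her bid. Without admission to all of $J_t$, her utility is at most zero. Thus each of her equilibrium bids secures admission, the next pair is good, and the induction hypothesis applies again. □

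PROOF OF THEOREM 1. The initial pair is good, so by Lemma 3 every pair reached in equilibrium is good. Since payments cover costs, the users' utilities sum to at most $V-SC$. Therefore
$$\mathbb E[V-SC]\ \ge\ \sum_t\mathbb E[u^*(X_1,\dots,X_t)]\ =\ \mathbb E\Big[\sum_{t\in A}v_t-\sum_{j:M_j>0}C_j\Big].$$
Rearranging,
$$\mathbb E[SC]\ \le\ \mathbb E\Big[\sum_{t\notin A}v_t+\sum_{j:M_j>0}C_j\Big]\ \le\ \Phi(\pi).\tag{1}$$
Lemma 1 completes the proof. □

### 4.3 Properties

*Tightness.* Take one optimization of cost 1 and fixed values $v_t=1/t-\varepsilon$. If $t$ were the last user admitted with positive probability, she would pay at least $1/t$ whenever admitted, and would prefer to pass. So nobody is admitted, and $SC=H_m-m\varepsilon$. The worst equilibrium ratio of Add$^{On}$ thus lies between $H_m$ and $H_m+1$.

*Online Benchmark.* The potential of a policy is at most $H_m$ times its expected social cost. By Eq. (1), every equilibrium is within a factor $H_m$ of the best online planner who knows the chain, sees every state as it occurs, and needs no payments. The preceding instance shows that this factor is exact.

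*Additive Values.* Suppose values are additive and, as in [17], each optimization is played as a separate game. Both $SC$ and $OPT$ are then sums over optimizations, so Theorem 1 applies term by term.

*Information.* If bids are sealed and all values are below all costs, it is a Nash equilibrium for everyone to pass. Some visibility is therefore needed for a bound on all equilibria. The Markov assumption cannot simply be dropped either.

EXAMPLE 2. *Let the cost be 1, $m\ge9$, and $\eta=1/\sqrt m$. With probability $\eta$, all users have value $\eta/2$. Otherwise one uniformly random user has this value and the rest have 0. Each user sees only her own value and earlier bids, and may pass or pledge.*

*Suppose someone pledges in a Bayes–Nash equilibrium, and take the first user who does so with positive probability. Users with value 0 never pledge on the equilibrium path. Given her positive value, she is alone, and pays 1, with probability $(1-\eta)/(1-\eta+\sqrt m)>\eta/2$. She would rather pass, so nobody pledges. Then $\mathbb E[SC]\ge1/2$ and $\mathbb E[OPT]\le3\eta/2$, a ratio of at least $\sqrt m/3$.*

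## 5. A LOWER BOUND FOR ALL MECHANISMS

We next show that no other mechanism improves the leading term of Theorem 1. The mechanism may be randomized, know the distribution, collect all bids in advance, and make payments to users. We adapt the distributional argument of Dobzinski *et al.* [6], together with Myerson's revenue bound [11], to obtain the leading constant.

THEOREM 2. *For every $m\ge100$ there are independent, identically distributed private values for one optimization such that the following holds. Take any Bayes–Nash equilibrium of any mechanism in which expected payments cover expected cost and each user has non-negative expected utility given her value. Its ratio is at least $\ln m-3\ln\ln m-3$.*

PROOF. Let the cost be 1, so $OPT\le1$. Put $L=\ln m$, $\delta=1/L$, $k=\lceil L^3\rceil\le m$, and $w_\ell=(1-\delta)/\ell$. Each user draws $U$ uniformly from $\{1,\dots,m\}$ and has value $w_{\max(U,k)}$.

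Fix a user. Let $y_\ell$ be her probability of service and $u_\ell$ her expected utility when her value is $w_\ell$. She can imitate the strategy of another value, and values are independent. Hence
$$u_{\ell-1}\ge u_\ell+(w_{\ell-1}-w_\ell)y_\ell\qquad(k<\ell\le m).$$
Since $u_m\ge0$, her expected utility is at least
$$\sum_{\ell>k}\frac{\ell-1}{m}(w_{\ell-1}-w_\ell)y_\ell=\frac1m\sum_{\ell>k}w_\ell y_\ell .$$
Her expected obtained value equals the right side plus $(k/m)w_ky_k$. So her expected payment is at most $(k/m)w_ky_k$.

Let $W$ be the total value of the users whose value is $w_k$. It has mean $1-\delta$ and variance at most $1/k$. Let $G$ be the event that the optimization is built, and let $q=\Pr[G]$. Cost recovery and the Cauchy–Schwarz inequality give
$$q\le\mathbb E[W\mathbf 1_G]\le(1-\delta)q+\sqrt{q/k}.$$
Therefore $q\le1/(\delta^2k)\le\delta$.

The total value $V$ has mean $(1-\delta)(1+H_m-H_k)\ge(1-\delta)(L-\ln k)$. Its variance is at most $kw_k^2+\sum_{\ell>k}w_\ell^2\le2/k$. Applying Cauchy–Schwarz again,
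$$\mathbb E[SC]\ge\mathbb E[V(1-\mathbf 1_G)]\ge(1-\delta)^2(L-\ln k)-\sqrt{2/k}\ge L-3\ln L-3.\qquad\square$$

## 6. A LOWER BOUND FOR SUBSTITUTABLE OPTIMIZATIONS

In Section 4, an extra admission could only lower the shares of the reference users. With substitutes, a user who starts one optimization can make a *different* one more attractive to her successors. Since Subst$^{On}$ forbids switching, she is then left with the bill.

In this section, bids offer a positive amount only for the bidder's own slot. The amount, the declared set, and the departure are otherwise arbitrary. The restriction removes little: Subst$^{On}$ ignores a user's remaining amounts once she is admitted, and admission after her slot gives her a charge and no value. Each bid now results in immediate admission to one optimization, which we say the user *takes*, or in no admission.

THEOREM 3. *For every even $m\ge16$ there is an instance with four optimizations and three equally likely scenarios on which, with bids as above, every equilibrium of Subst$^{On}$ has ratio at least $(m-14)/8$. The ratio remains $\Omega(m)$ for all costs in a neighborhood, depending on $m$, of the stated ones.*

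The order of growth is the worst possible. By passing or pledging, a user can hold her lost value plus payment to $\min(v_t,\min_{j\in J_t}C_j)\le OPT$. So every equilibrium has ratio at most $m$.

### 6.1 The Instance

Write $m=2K+10$ and $a=K+5$. Three optimizations, indexed by $0,1,2$ modulo 3, cost 1 each. The fourth, denoted $*$, costs
$$C_*=\frac{a+5}{a+1/2}\in(1,2).$$
A scenario $\omega$ is uniform on $\{0,1,2\}$ and becomes public after slot $K$. The users arrive in the order of Table 1.

| Group | Number of users | Substitutes | Value |
|---|---|---|---|
| Early | $K$ | $\{0,1,2\}$ | $1/2$ |
| First late | $a$ | $\{\omega,*\}$ | 2 |
| Second late | 5 | $\{\omega+1,*\}$ | 2 |

Table 1: The instance. Only late users see $\omega$ before bidding.

Intuitively, both late groups normally share $*$. One early user on $\omega$ draws the first group to $\omega$, which drives the second group to $\omega+1$. Starting optimization $j$ thus gives $j+1$ an expected discount. The remaining early users choose $j+1$, and the starter is alone in two scenarios out of three. The pattern is cyclic, so no optimization is safe to start.

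### 6.2 The Late Users

Fix an equilibrium. At no history does it prescribe taking an optimization outside one's own set, since passing is better.

Consider a history after $\omega$ is revealed. Call $j$ *live* if it belongs to the set of a user yet to bid. Let $r_j$ be the number of such users plus the number already admitted to $j$. The next lemma is the complete-information argument of [12].

LEMMA 4. *Suppose $y$ is live and $C_y/r_y<C_j/r_j$ for every other live $j$. Then every user yet to bid whose set contains $y$ takes $y$.*

PROOF. We use backward induction. Suppose the next user's set contains $y$. Taking $y$ leaves $r_y$ unchanged and increases no other $r_j$. By induction, all remaining users who want $y$ follow, so a pledge costs $C_y/r_y<2$. Taking another $j$ in her set costs at least $C_j/r_j$. Hence she takes $y$.

If her set does not contain $y$, her equilibrium move again leaves $r_y$ unchanged and increases no other $r_j$. □

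Suppose $k_0,k_1,k_2$ early users took the three unit-cost optimizations and none took $*$. The quantities $C_j/r_j$ for $\omega$, $*$, and $\omega+1$ are then
$$\frac1{a+k_\omega},\qquad\frac1{a+1/2},\qquad\frac1{k_{\omega+1}+5}\ge\frac1a .$$
If $k_\omega=0$, Lemma 4 sends all late users to $*$. If $k_\omega\ge1$, it sends the first group to $\omega$. The second group then compares $C_*/5>1/5$ with $1/(k_{\omega+1}+5)\le1/5$, and takes $\omega+1$.

We now average over $\omega$. An early user who pledges for $j$, with final early count $k_j=k$, expects to pay
$$f(k)=\frac13\Big(\frac1{k+a}+\frac2k\Big)\quad\text{if }k_{j-1}=0,$$
$$g(k)=\frac13\Big(\frac1{k+a}+\frac1k+\frac1{k+5}\Big)\quad\text{if }k_{j-1}\ge1.$$
Any other way of taking $j$ costs at least as much, given the same early counts. Both functions are strictly decreasing, and
$$g(k)<f(k),\qquad g(1)<\tfrac12,\qquad f(1)>\tfrac23,\qquad g(k)<f(k+1)\ \text{ for }k\ge2.\tag{2}$$
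For the last inequality, note that $\frac2{k+1}-\frac1k\ge\frac1{k+4}$ when $k\ge2$. Hence
$$3\big(f(k+1)-g(k)\big)\ge\frac1{(k+4)(k+5)}-\frac1{(k+a)(k+a+1)}>0 .$$

### 6.3 The Early Users

LEMMA 5. *Suppose the current counts on $(j,j+1,j+2)$ are $(1,k,0)$, nobody has taken $*$, and $r$ early users have yet to bid. If $k\ge1$ or $r\ge2$, all of them take $j+1$.*

PROOF. First let $k\ge1$. We use induction on $r$; the case $r=0$ is vacuous. If the next user pledges for $j+1$, the others follow and she expects to pay $g(k+r)<1/2$. This beats not being admitted. It also beats her two alternatives:

- Taking $j+2$ costs at least $g(r)>g(k+r)$.
- Taking $j$ costs at least $f(r+1)>g(k+r)$ if no early user takes $j+2$. Otherwise $j$ has at most $r$ early users, and it costs at least $g(r)>g(k+r)$.

Now let $k=0$ and $r\ge2$. By the first case, a pledge for $j+1$ costs $g(r)<1/2$.

Suppose she takes $j+2$. If no early user takes $j+1$, she pays at least $f(r)$. Otherwise $j+2$ has at most $r-1$ early users, and she pays at least $g(r-1)$. Both exceed $g(r)$.

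Suppose she takes $j$. If no early user takes $j+2$, she pays at least $f(r+1)$. If someone does, she pays at least $g(r-1)$, unless the final early counts are exactly $(r,0,1)$. In that case she pays at least $g(r)$. Let $p$ be its probability.

The later early users who take $j+2$ have non-negative total expected utility, since each could pass. When the counts are $(r,0,1)$, this total is at most $\frac12-f(1)<-\frac16$. Otherwise it is at most $K/2$. Hence $-p/6+(1-p)K/2\ge0$, which gives $1-p\ge1/(3K+1)$. Her expected payment for $j$ is therefore at least
$$g(r)+\frac{\min\{f(r+1),\,g(r-1)\}-g(r)}{3K+1},$$
and this exceeds $g(r)$ by Eq. (2).

So she takes $j+1$, and the others follow by the first case. □

PROOF OF THEOREM 3. Suppose a user $t\le K-2$ finds that nobody has been admitted, and takes $j\in\{0,1,2\}$. By Lemma 5, all remaining early users take $j+1$. Then $k_j=1$ and $k_{j-1}=0$, so she expects to pay at least $f(1)>2/3$. Her value is only $1/2$.

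By induction on $t$, none of the first $K-2$ users is admitted, so $SC\ge(K-2)/2$. Building $\omega$ and $\omega+1$ serves everyone, so $OPT\le2$. The ratio is at least $(K-2)/4=(m-14)/8$.

For fixed $m$, every choice above was decided by one of finitely many strict inequalities, each continuous in the four costs. A sufficiently small perturbation preserves all of them and keeps $OPT\le3$. □

Other pricing rules do well on this instance. The cloud could sell the four optimizations as one, of cost less than 5, using Add$^{On}$. Since $\min(5,V)\le5\min(1,V)\le5\,OPT$, Theorem 1 would give ratio at most $5(H_m+1)$.

## 7. USERS WHO STAY FOR SEVERAL SLOTS

We return to one optimization, of cost $C$, and allow overlapping stays of any length. Demand is an arbitrary finite stochastic process whose history all users observe. The history through slot $t$ determines who has arrived and each user's value $v_i(t)\ge0$, which is zero before she arrives. A user may bid in any slot from her arrival on. Bids are now sealed.

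A *pledge rule* for user $i$ is a stopping time $\tau_i$ of the demand process, no earlier than her arrival, at which she pledges. We write $\tau_i=\infty$ if she never does.

THEOREM 4. *In this model, Add$^{On}$ has a Nash equilibrium in pledge rules whose ratio is at most $H_m+1$. It can be chosen so that every user weakly prefers it to every other pure equilibrium in pledge rules.*

PROOF. Suppose the other users follow pledge rules. Under any strategy of user $i$, her admission time is a mixture of stopping times. Pledging at that time gives her at least as much access for no larger payment. So it suffices to study the finite game in which all users choose pledge rules.

Let $N_{-i}$ be the number of other users who eventually pledge. User $i$ has utility
$$\mathbb E\Big[\sum_{t\ge\tau_i}v_i(t)-\mathbf 1_{\tau_i<\infty}\frac{C}{1+N_{-i}}\Big].\tag{3}$$
When she changes her rule, her gain equals the decrease in
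$$\Psi=\mathbb E\Big[\sum_i\sum_{t<\tau_i}v_i(t)+CH_N\Big],$$
where $N$ counts all pledges. A minimizer of $\Psi$ is thus an equilibrium, and it satisfies $\mathbb E[SC]\le\Psi$.

Let $T$ be the first slot in which the cumulative value of all users reaches $C$, or $\infty$ if there is none. Let each user pledge at the later of $T$ and her arrival. The lost value is at most $\min(C,V)=OPT$, and someone pledges only if $OPT=C$. Hence $\min\Psi\le(H_m+1)\,\mathbb E[OPT]$.

Finally, order rules so that earlier is greater. They form a finite lattice under pointwise minimum and maximum. Eq. (3) is modular in $\tau_i$ and has increasing differences between $\tau_i$ and the other rules. A finite game with these properties has a greatest pure equilibrium [9, 16].

Eq. (3) is also nondecreasing in the other rules, so every user weakly prefers that equilibrium to every other pure one. Payments sum exactly to the cost incurred, so its expected social cost is at most that of the minimizer of $\Psi$. □

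## 8. RELATED WORK

The two mechanisms are due to Upadhyaya, Balazinska, and Suciu [17], and build on the Shapley Value Mechanism [10]. Roughgarden and Sundararajan [14] introduced the social cost measure for cost-sharing mechanisms. Dobzinski *et al.* [6] proved that truthful, budget-balanced mechanisms must lose $\Omega(\log m)$. Theorem 2 is a refinement of their result, included to match the leading term of Theorem 1.

Most closely related is the work of Paes Leme, Syrgkanis, and Tardos [12]. Their players choose machines in sequence and split each machine's cost equally. With complete information and generic costs, the subgame-perfect outcome is within $O(\log m)$ of optimal. Bilò *et al.* [4] showed that fair cost sharing can lose a linear factor when ties are allowed, and Groenland and Schäfer [8] studied the role of ties further. If each early user's option to pass is read as a private machine of cost $1/2$, Theorem 3 is a machine cost-sharing game with one chance move. It needs no ties. Theorem 1 gives a logarithmic bound that survives uncertainty, private values, and arbitrary tie-breaking when there are no substitutes.

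Anshelevich *et al.* [2] used the potential to bound the best equilibrium of fair cost sharing. Alon *et al.* [1] and Syrgkanis [15] studied Bayesian versions, and the existence argument in Theorem 4 is an online application of that method. Farrell and Saloner [7] used backward induction to show that informed users who adopt a standard in sequence overcome coordination failure. Lemma 3 combines these two ideas to bound all equilibria under uncertainty.

Other work on online cost sharing asks for different guarantees. Brenner and Schäfer [5] characterize group-strategyproof online mechanisms, and Zhang *et al.* [18] design shares that encourage early arrival.

## 9. CONCLUSIONS

We studied what happens when risk-neutral users of the mechanisms of [17] anticipate future demand. For single-slot users with Markov demand and visible bids, the worst-case ratio of Add$^{On}$ falls from linear under truthful bidding to between $H_m$ and $H_m+1$ in equilibrium. No voluntary, cost-recovering mechanism improves the leading term. For Subst$^{On}$, with bids that offer money only for the bidder's own slot, the ratio remains linear with just four optimizations.

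Two questions remain open. We do not know whether every equilibrium of Add$^{On}$ has a logarithmic ratio when bids are visible and users stay for several slots. We also do not know whether another mechanism for substitutes, using no knowledge of demand and making no payments to users, can always recover its costs and have a polylogarithmic ratio in every equilibrium.
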